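# Crossings of Kaplan–Meier curves when the survival functions do not cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often two Kaplan–Meier curves cross by chance over the whole observed range. For arbitrary continuous lifetimes and arbitrary independent censoring, the number of crossings divided by $\{nm/(n+m)\}^{1/2}$ converges, with all its moments, to a weighted Brownian local time on the set where the survival functions agree. The limit has a sharp Rayleigh bound in the stochastic order. For equal survival functions we also find, under mild regularity, the exact order of the probability of no crossing. It ranges from $n^{-1}$ to $n^{-1/2}$. In a balanced trial with uniform accrual it is asymptotic to an explicit constant times $(n\log n)^{-1/2}$.

## 1. Introduction

Most comparisons of two groups of patients begin with a plot of their Kaplan–Meier curves. If one curve stays below the other, the plot is taken to suggest stochastic dominance, that is, $S_T(t)\le S_U(t)$ for all $t$, where $S_T$ and $S_U$ are the survival functions. If the curves cross, it is taken to suggest that dominance fails.

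Belzunce, Martínez-Riquelme and Valenciano [1] read two datasets in this way, and propose a Kolmogorov–Smirnov type test of dominance, which they apply up to the smaller of the two largest observations. Their examples raise a question about the plot itself. When the survival functions do not cross, how many times do the estimated curves cross, and how likely are they not to cross at all? Weak convergence of the estimators answers neither part, since both depend on individual steps of the curves.

The closest results that we know concern complete data or independent increments.

1. For two complete samples of size $n$ from one continuous distribution, a specified empirical curve never exceeds the other with probability $1/(n+1)$, see Hodges [11]. The numbers of ties and of sign changes have Rayleigh limits, see Dwass [7] and Csáki and Vincze [3].
2. For complete samples from distributions that meet at finitely many points, Nair, Shepp and Klass [13] obtain the limit law of the number of crossings.
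3. Mijatović and Vysotsky [12] prove a limit theorem for the level crossings of any centred random walk with finite variance. Denisov, Sakhanenko and Wachtel [5, 6] find the probability of staying positive for independent, non-identically distributed increments under Lindeberg-type conditions.

Under censoring, the steps of the curves are random, dependent and growing. They may lie on a lattice during part of the follow-up and then leave it, and the last steps need not be negligible. This work answers both parts of the question in that setting. The main tool for the first part is a local limit theorem for the Kaplan–Meier estimator that holds for every censoring distribution.

Section 2 treats the number of crossings and Section 3 the probability of no crossing. Section 4 applies the results to common designs, and Section 5 discusses their scope and limitations.

## 2. The number of crossings. The case of arbitrary censoring

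Let $T_1,\dots,T_n$ be positive lifetimes with continuous survival function $S_T$. Let $C_1,\dots,C_n$ be censoring times in $(0,\infty]$ with arbitrary survival function $H_C(t)=P(C_i>t)$. The second sample has lifetimes $U_1,\dots,U_m$ and censoring times $D_1,\dots,D_m$, with $S_U$ continuous and $H_D$ arbitrary. All these variables are independent. We observe $X_i=T_i\wedge C_i$ and $Y_j=U_j\wedge D_j$, together with the censoring indicators.

Let $R_T(t)=\#\{i:X_i>t\}$. The Kaplan–Meier estimator $\hat S_T(t)$ is the product of $1-1/R_T(s-)$ over the observed deaths $s\le t$. Put
$$
\Lambda_T=-\log S_T,\qquad y_T=S_TH_C,\qquad a_T(t)=\int_0^t\frac{d\Lambda_T}{y_T},
$$
and use the same notation for the second sample. Let
$$
\tau=\sup\{t:y_T(t)y_U(t)>0\},\qquad \tau_{n,m}=\min(\max_i X_i,\max_j Y_j).
$$

We use two standard facts, see Gill [10].

* At finitely many times where $y_T>0$, the process $\sqrt n(-\log\hat S_T-\Lambda_T)$ converges in law to $W\circ a_T$, where $W$ is a Brownian motion.
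* Deaths have intensity $R_T(t-)\,d\Lambda_T(t)$. The process $\hat S_T/S_T$, stopped at $\max_i X_i$, is a martingale on intervals where $S_T>0$. Its predictable variation is $\int\hat S_T^2S_T^{-2}R_T^{-1}\,d\Lambda_T$.

Let $N$ be the number of times that the indicator $I(\hat S_T(t)>\hat S_U(t))$ changes value on $[0,\tau_{n,m}]$. This treats ties as in [12]. Let $N^*\le N$ be the number of strict sign changes of $\hat S_T-\hat S_U$ on that interval, with zeros ignored. Throughout we assume:

**A1:** $n,m\to\infty$ and $n/(n+m)\to\lambda\in(0,1)$.

We begin with three lemmas on the first sample, whose subscript we drop from $R_T$, $H_C$ and $y_T$. Replacing time $t$ by $\Lambda_T(t)$ almost surely preserves the position of every death among the observations, so we take $\Lambda_T(t)=t$. An event is called *negligible* if its probability is $O(n^{-k})$ for every $k$.

Let $\omega(r)=\log\{r/(r-1)\}$ for $r\ge2$, and $\omega(0)=\omega(1)=\infty$. For real $z$, put
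$$
Z(t)=-\log\hat S_T(t),\qquad Z^+(t)=Z(t)+\omega(R(t)),\qquad r_n(t,z)=E\big[R(t)\,I(Z(t)<z\le Z^+(t))\big].
$$
Thus $r_n(t,z)$ is the rate at which $Z$ passes the level $z$ at time $t$.

A death with $r$ individuals at risk just before it, which we say has rank $r$, contributes $\omega(r)$ to $Z$. Postponing it past another death does not change the sum. Postponing it past one censored observation, from rank $r+1$ to rank $r$, adds $-\log(1-r^{-2})$. This gives the following property.

**(P)** If a death is postponed past $j$ censored observations and its final rank is $r\ge 2$, the sum increases by an amount between $j/n^2$ and $2j/r^2$.

We also use the following construction. Fix $0\le s<t$ with $y(t)>0$, and call individual $i$ *free* if $T_i>s$ and $C_i>t$. The number $\nu$ of free individuals is binomial, and $E(\nu+1)^{-1}\le 1/(ny(t))$. Their deaths in $(s,t]$ can be generated as $\xi_1,\dots,\xi_\kappa$. Here the $\xi_i$ are independent with the law of $T$ given $s<T\le t$, and $\kappa$ is conditionally binomial with parameters $\nu$ and $p=1-e^{-(t-s)}$.

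Condition on $\nu$, the $\xi_i$ and the individuals who are not free. Let $b(k)$ be the conditional probability that $\kappa=k$. The usual binomial estimates give, with an absolute constant $c$,
$$
\max_k b(k)\le\frac{c}{\sqrt{(\nu+1)p(1-p)}},\qquad \max_k|b(k+1)-b(k)|\le\frac{c}{(\nu+1)p(1-p)}.\tag{2.1}
$$
When $\kappa=k$ we have $R(t)=\nu-k$, and we denote the values of $Z(t)$ and $Z^+(t)$ by $Z_k$ and $Z_k^+$. Let $\Gamma$ be the number of censored observations in $(s,t]$. Then
$$
Z_{k+1}-Z_k\ge\frac1{R(s)}\quad(k<\nu),\qquad 0\le Z_k^+-Z_{k+1}\le\frac{2\Gamma}{(\nu-k)^2}\quad(k\le\nu-2).\tag{2.2}
$$
The first inequality holds because the additional death contributes at least $1/R(s)$ and lowers the ranks of later deaths. The second follows from (P), by postponing that death past all observations up to $t$.

**Lemma 2.1.** *There is a function $\psi$, depending on $H$ but not on $n$, such that $r_n(t,z)\le\sqrt n\,\psi(t)$ for all $n,t,z$, and $\int_0^\infty\psi$ is bounded by an absolute constant.*

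*Proof.* We first show that
$$
\sum_{k<\nu}(\nu-k)\,I(Z_k<z\le Z_k^+)\le4R(s).
$$
Let $k_0$ and $k_0+i$ be the first and last indices that contribute, and let $r=\nu-k_0$. If $i=0$, the sum is $r\le R(s)$. Otherwise $r\ge2$, and (2.2) gives $i/R(s)\le Z_{k_0+i}-Z_{k_0}<\omega(r)\le2/r$. The sum is then at most $2ir\le4R(s)$.

By (2.1) and the Cauchy–Schwarz inequality, it follows that for $t-s\le1$,
$$
r_n(t,z)\le c\,\frac{ny(s)+1}{\sqrt{ny(t)(t-s)}}.
$$
The set $\{t:2^{-k-1}<y(t)\le2^{-k}\}$ is a possibly empty interval $[s_k,s_{k+1})$ of length at most $\log2$. On it, use the last bound with $s=s_k$ if $n2^{-k}\ge1$, and use $r_n\le ny(t)$ otherwise. In both cases we may take $\psi(t)=c\,2^{-k/2}(t-s_k)^{-1/2}$, with a larger absolute $c$. Set $\psi=0$ where $y=0$, and sum over $k$. ∎

The next lemma rules out near ties. Its proof uses Sperner's theorem in the manner of Erdős [8].

**Lemma 2.2.** *Suppose that $y(t)>0$ and that the support of the censoring law has infinitely many points in $(0,t)$. Then*
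$$
\lim_{\eta\downarrow0}\limsup_{n\to\infty}\sqrt n\,\sup_zP\big(|Z^+(t)-z|\le\eta/n\big)=0.
$$

*Proof.* Take $s=0$ in the construction. While finite, $Z_k^+$ increases by at least $1/n$ at each step. Hence (2.1) gives
$$
\sup_zP(|Z^+(t)-z|\le2/n)\le c_t/\sqrt n.\tag{2.3}
$$

Fix an integer $J$. There are arbitrarily many disjoint closed intervals in $(0,t)$ whose interiors have positive censoring probability. We can therefore choose $0<x_1<x_2<x_3<x_4<t$ such that
$$
P(x_2<C<x_3)>0,\qquad P(x_1\le C\le x_4)<y(t)^2/(8J),
$$
and such that $(x_1,x_2)$ and $(x_3,x_4)$ have the same probability under the law of $T$. For some $\gamma\in(0,1)$, the following statements hold outside a negligible event:

* $R(t)\ge ny(t)/2$;
* at least $\gamma n$ censored observations lie in $(x_2,x_3)$, and at most $ny(t)^2/(8J)$ lie in $[x_1,x_4]$;
* at least $J$ individuals have $C_i>t$ and $T_i\in(x_1,x_2)\cup(x_3,x_4)$.

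Take the first $J$ such individuals by index. Generate each of their lifetimes by drawing one point in each of the two intervals and choosing between them with a fair coin. Condition on everything except the coins.

By (P), turning one coin from the early to the late point increases $Z^+(t)$ by at least $\gamma/n$ and at most $1/(Jn)$. For $\eta<\gamma/2$, the coin vectors with $|Z^+(t)-z|\le\eta/n$ therefore form an antichain. By Sperner's theorem they have probability at most $J^{-1/2}$. If one such vector exists, then every vector satisfies $|Z^+(t)-z|\le2/n$.

By (2.3), the upper limit in the statement is thus at most $c_tJ^{-1/2}$ for small $\eta$. Since $J$ is arbitrary, the result follows. ∎

We can now prove the local limit theorem. The idea of passing from a central to a local limit theorem through a binomial component is classical, see Davis and McDonald [4]. Let $\varphi_a$ be the centred normal density with variance $a$.

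**Lemma 2.3.** *If $t>0$, $y(t)>0$ and $t$ is not an atom of the censoring law, then*
$$
\sup_z\left|n^{-1/2}r_n(t,z)-\varphi_{a_T(t)}\big(\sqrt n(z-t)\big)\right|\to0.
$$

*Proof.* All estimates below are uniform in $z$. Use the construction with $s=t-\delta$, put $Z_{\nu+1}=\infty$, and define
$$
g(z)=P(Z_\kappa<z\le Z_{\kappa+1}),\qquad \eta=3\{H(s)-H(t)\}/y(t)^2.
$$
Note that $\eta\to0$ as $\delta\to0$. By (2.2) and binomial concentration, outside a negligible event,
$$
R(t)=ny(t)(1+o(1)),\qquad 0\le Z^+(t)-Z_{\kappa+1}\le\eta/n.\tag{2.4}
$$
Hence $P(Z(t)<z\le Z^+(t))$ and $g(z)$ differ by at most $P(z\le Z^+(t)<z+\eta/n)$ plus a negligible term.

If the censoring law has finitely many support points in $(0,t)$, then $\eta=0$ for small $\delta$, and this probability vanishes. Otherwise Lemma 2.2 applies. In both cases,
$$
\lim_{\delta\downarrow0}\limsup_n\sqrt n\,\sup_z\big|P(Z(t)<z\le Z^+(t))-g(z)\big|=0.\tag{2.5}
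$$

Next, $g(z)=E\,b(k(z))$, where $k(z)=\#\{0\le k\le\nu:Z_k<z\}-1$. By (2.2), $|k(z)-k(z')|\le n|z-z'|+1$. Therefore (2.1) yields
$$
|g(z)-g(z')|\le c_\delta\,(|z-z'|+1/n).\tag{2.6}
$$

Fix $h>0$ and let $A=[z,z+h/\sqrt n]$. The integral $\int_Ag$ is the expected length of $A\cap(Z_\kappa,Z_{\kappa+1}]$. By (2.4), the latter interval has length $\{1/y(t)+O(\eta)+o(1)\}/n$ outside a negligible event. The central limit theorem for $Z_\kappa=Z(t)$ then gives
$$
n\int_Ag=\Big(\frac1{y(t)}+O(\eta)\Big)\Big(h\,\varphi_{a_T(t)}(\sqrt n(z-t))+O(h^2)\Big)+o(1).
$$
By (2.6), the left side equals $h\sqrt n\,g(z)+O(c_\delta h^2)+o(1)$. Divide by $h$, and let $n\to\infty$, $h\to0$ and $\delta\to0$, in that order. Together with (2.5) and the first relation in (2.4), this proves the lemma. ∎

We return to two samples and to the original time scale. Define
$$
\mathcal C=\{t<\tau:S_T(t)=S_U(t)\},\qquad a=(1-\lambda)a_T+\lambda a_U,\qquad \frac1w=\frac{1-\lambda}{y_T}+\frac\lambda{y_U}.
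$$
Let $\ell$ be the local time of $W$ at zero, normalized as an occupation density, and put
$$
L=\int_{\mathcal C}w(t)\,d\ell(a(t)).
$$
Let $L_0$ be a Rayleigh variable, so that $P(L_0>x)=e^{-x^2/2}$.

**Theorem 2.4.** *Under A1, for all continuous $S_T,S_U$ and all $H_C,H_D$,*
$$
\Big(\frac{nm}{n+m}\Big)^{-1/2}N\longrightarrow2L
$$
*in distribution and with all moments. The limit has mean $\sqrt{2/\pi}\int_{\mathcal C}a^{-1/2}\,d\Lambda_T$. Moreover $L\le_{st}L_0$, with equality in law when $S_T=S_U$ and there is no censoring.*

*Proof.* We first study $L$. Since $H_C$ is nonincreasing,
$$
a_T\le(1/S_T-1)/H_C\le1/y_T-1.
$$
The same holds for the second sample, so $w\le1/(1+a)$ and
$$
L\le\int_0^\infty\frac{d\ell(u)}{1+u}.
$$
Equality holds for equal survival functions without censoring. The right side is the local time at zero of the Brownian bridge $(1-s)W(s/(1-s))$, which has the law of $L_0$, see [14]. In particular, the law of $L$ is determined by its moments.

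A continuous function $f$ of bounded variation satisfies $I(f=0)\,df=0$. Thus $d\Lambda_T=d\Lambda_U=w\,da$ on $\mathcal C$. Kac's moment formula [9] now gives
$$
\frac{EL^k}{k!}=\int_{\substack{t_1<\dots<t_k\\ t_i\in\mathcal C}}\ \prod_{i=1}^k\frac{d\Lambda_T(t_i)}{\sqrt{2\pi\,\Delta_ia}},\tag{2.7}
$$
where $\Delta_1f=f(t_1)$ and $\Delta_if=f(t_i)-f(t_{i-1})$ for $i>1$.

Let $K$ count the changes of $I(\hat S_T>\hat S_U)$ from one to zero, so that $N\in\{2K,2K+1\}$. Condition on the second sample and put $z(t)=-\log\hat S_U(t)$. Then $K$ counts the deaths of the first sample at times $t<\max_jY_j$ with $Z(t-)<z(t)\le Z(t)$.

We again measure time by $\Lambda_T$. All but countably many of its values correspond to a single original time, and the second sample will only be used at finitely many such times.

The pair $(Z,R)$ is Markov. After time $s$, its evolution is that of a new sample of size $R(s)$ with censoring survival function $H(s+\cdot)/H(s)$. Applying the formula for the death intensity $k$ times, we get
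$$
E\binom Kk=\int_{t_1<\dots<t_k}E\Big[I(t_k<\max_jY_j)\prod_{i=1}^kR(t_i-)\,I\big(Z(t_i-)<z(t_i)\le Z^+(t_i-)\big)\Big]dt_1\cdots dt_k.\tag{2.8}
$$
Inside this expectation a death is forced at each $t_i$, which moves $(Z,R)$ to $(Z^+,R-1)$. We may assume that no $t_i$ is a censoring atom. We may also assume that $t_k<\tau$, since the integrand vanishes beyond $\tau$.

Given the process up to $t_{i-1}$, the expectation of the $i$th factor is the function $r$ of the restarted sample, evaluated at $(t_i-t_{i-1},\,z(t_i)-Z(t_{i-1}))$. By Lemma 2.1 it is at most $\sqrt n\,\psi_{t_{i-1}}(t_i-t_{i-1})$, where $\psi_s$ belongs to the sample restarted at $s$. For $i=1$ we use the original sample. The product of these functions is integrable over $t_1<\dots<t_k$. Dominated convergence therefore applies to (2.8) divided by $n^{k/2}$.

It remains to find the pointwise limit. The forced deaths change $R$ by at most $k$, so $R(t_{i-1})=ny_T(t_{i-1})(1+o(1))$ outside a negligible event. Such events can be ignored, since the product is at most $n^k$. If the $(i-1)$th factor is nonzero, then also $Z(t_{i-1})=z(t_{i-1})+O(1/n)$.

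The variance function of the restarted sample, at time $t_i-t_{i-1}$, is $y_T(t_{i-1})\Delta_ia_T$. Apply Lemma 2.3 for $i=k,k-1,\dots,1$. On $\{t_k<\max_jY_j\}$, and uniformly in the second sample, the conditional expectation of the product is
$$
n^{k/2}\Big\{\prod_{i=1}^k\varphi_{\Delta_ia_T}\big(\sqrt n\,\Delta_i(z-\Lambda_T)\big)+o(1)\Big\}.
$$

If some $t_i\notin\mathcal C$, one of the arguments diverges in probability, and the expectation of the expression in braces tends to zero. If all $t_i\in\mathcal C$, the arguments converge to independent centred normal variables with variances $\lambda\Delta_ia_U/(1-\lambda)$. The expectation then tends to
$$
(1-\lambda)^{k/2}\prod_{i=1}^k(2\pi\,\Delta_ia)^{-1/2}.
$$
Since $nm/(n+m)\sim(1-\lambda)n$, comparison with (2.7) shows that all moments of $\{nm/(n+m)\}^{-1/2}K$ converge to those of $L$. This proves the convergence. The mean is given by (2.7) with $k=1$. ∎

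When censoring acts from the start, the treatment of ties does not matter.

**Proposition 2.5.** *If $S_T(t)<1$ and $H_C(t)<1$ for every $t>0$, then Theorem 2.4 also holds for $N^*$.*

*Proof.* Let $K_0$ count those of the $K$ changes that end with $\hat S_T=\hat S_U$. Each of the others is a jump from a positive to a negative difference. Hence $N^*\ge2(K-K_0)-1$ and $0\le N-N^*\le2K_0+2$.

In the scale $\Lambda_T(t)=t$,
$$
EK_0\le\int\min\Big\{\sqrt n\,\psi(t),\ n\sup_zP(Z^+(t)=z)\Big\}\,dt.
$$
In this scale the censoring law has no atom at zero and charges every neighbourhood of zero. Lemma 2.2 therefore applies at every $t>0$ with $y(t)>0$, and dominated convergence gives $EK_0=o(\sqrt n)$. The moments converge because $N^*\le N$. ∎

## 3. The probability of no crossing. The case of equal survival functions

In this section $S_T=S_U=S$, where $S$ is continuous and strictly decreasing on $(0,\tau)$. Write $y=y_T$, and let
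$$
v(t)=P(t<T\le C)=\int_t^\infty y\,d\Lambda_T
$$
be the probability of an observed death after $t$. Define $t_n$ by $nv(t_n)=1$. We assume that, for some constant $B$:

**A2:** $H_C\le BH_D$.

**A3:** $y(s)\le By(t)$ whenever $s<t<\tau$ and $v(s)\le2v(t)$.

Assumption A2 says that, up to a constant, the more heavily censored sample is labelled first. Assumption A3 says that the risk set does not collapse before half of the remaining deaths have occurred. We write $\lesssim$ for an inequality up to a constant independent of $n$, and $\asymp$ when it holds in both directions.

The next proof relates the probability of staying positive to a mean undershoot by optional stopping, as is done for independent increments in [5].

**Theorem 3.1.** *Under A1–A3,*
$$
P(N^*=0)\asymp\{n\,a_T(t_n)\}^{-1/2}.
$$

*Proof.* We take $S(t)=e^{-t}$ and fix a large number $Q$. Until Step 5, implied constants do not depend on $Q$. We write $\varepsilon_Q$ for quantities that tend to zero as $Q\to\infty$, and take $n$ large in terms of $Q$.

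*Step 1: stages.* Define $s_j$ by $v(s_j)=2^{-j}v(0)$, and put
$$
u_j=nv(s_j),\qquad d_j=\frac1{ny(s_j)},\qquad\sigma^2(t)=\frac{a_T(t)}n,\qquad\sigma_j=\sigma(s_j).
$$
Choose $J$ with $Q\le u_J<2Q$. Since $v\le y$, we have $d_j\le1/u_j$. Since $da_T=-dv/y^2$, assumption A3 gives $d_j\le d_{j+1}\le Bd_j$ and $\sigma_{j+1}^2-\sigma_j^2\asymp u_jd_j^2$. Hence, for $j\ge1$,
$$
d_j\lesssim\sigma_ju_j^{-1/2},\qquad\sigma_{j+1}\lesssim\sigma_j,\qquad\sigma_j^2\lesssim1/u_j.\tag{3.1}
$$
For fixed $Q$, a bounded number of stages separate $s_J$ from $t_n$. It is thus enough to prove that $P(N^*=0)$ has order $1/(n\sigma_J)$.

The four processes
$$
\frac{R_T}{ny_T},\qquad\frac{R_U}{my_U},\qquad\frac{\hat S_T}S,\qquad\frac{\hat S_U}S
$$
start at one, and are martingales until a risk set is empty. Let $\rho$ be the infimum of the times $t\in(s_j,s_{j+1}]$, $j<J$, at which one of them differs from its value at $s_j$ by more than $u_j^{-1/4}$. Put $\rho=\infty$ if there is no such time. On $[0,s_J]$ and before $\rho$, all four lie within $\varepsilon_Q\le1/2$ of one.

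On $\{\rho>s_j\}$, given the history $\mathcal F_{s_j}$ of both samples,
$$
P(\rho\le s_{j+1}\mid\mathcal F_{s_j})\lesssim\exp(-c\sqrt{u_j}).\tag{3.2}
$$
For the first two processes this is the Chernoff bound combined with Doob's inequality, because each risk set at $s_{j+1}$ is conditionally binomial with mean $\gtrsim u_j$. For the last two, stopped at $\rho$, both the jumps and the predictable variation over the stage are $\lesssim1/u_j$. We apply Bernstein's inequality for martingales [15, Appendix B]: with jumps at most $d$ and predictable variation at most $V$, a deviation of size $x$ has probability at most $2\exp\{-x^2/(2V+2dx/3)\}$.

*Step 2: staying nonnegative.* Let $M=(\hat S_U-\hat S_T)/S$. Up to and including $\rho\wedge s_J$, it is a martingale with jumps $\lesssim d_j$ on $(s_j,s_{j+1}]$. By A1 and A2, $d\langle M\rangle\asymp d\sigma^2$ there.

Let $\theta=\inf\{t:M(t)<0\}$ and $\zeta=\theta\wedge\rho$. For $t\le s_J$, put
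$$
p(t)=P(\zeta>t),\qquad\mu(t)=EM^-(\zeta\wedge t)=EM^+(\zeta\wedge t),
$$
where $M^\pm$ are the positive and negative parts. The variable $M^-(\zeta\wedge t)$ vanishes unless $\zeta=\theta\le t$, and is then at most the size of the jump at $\theta$.

Suppose that $\sigma(t)\ge1/n$. By (3.1), the jumps up to $\zeta\wedge t$ are $\lesssim\sigma(t)$. We argue as for Burkholder's weak-type inequality [2]. Let $\chi$ be the first time at which $M\ge\sigma(t)$. Doob's inequality gives $P(\chi\le\zeta\wedge t)\le\mu(t)/\sigma(t)$. Also,
$$
E\langle M\rangle(\zeta\wedge\chi\wedge t)=EM^2(\zeta\wedge\chi\wedge t)\lesssim\sigma(t)\,E|M(\zeta\wedge\chi\wedge t)|\le2\sigma(t)\mu(t).
$$
Since $\langle M\rangle(t)\gtrsim\sigma^2(t)$ on $\{\zeta>t\}$, these two bounds give $p(t)\lesssim\mu(t)/\sigma(t)$.

Now $\mu(s_1)\lesssim1/n$. For $1\le j<J$, (3.1) gives
$$
\mu(s_{j+1})-\mu(s_j)\lesssim d_j\,p(s_j)\lesssim u_j^{-1/2}\mu(s_j).\tag{3.3}
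$$
As $\sum_{j<J}u_j^{-1/2}\lesssim Q^{-1/2}$, we obtain $\mu(s_J)\lesssim1/n$. Therefore
$$
p(t)\lesssim\frac1{n\sigma(t)}\quad(0<t\le s_J),\qquad EM^2(\zeta\wedge s_J)\lesssim\int_0^{s_J}p\,d\sigma^2\lesssim\frac{\sigma_J}n.\tag{3.4}
$$
The first bound is trivial when $\sigma(t)<1/n$.

*Step 3: the upper bound.* By (3.1) and (3.4), there is a constant $c_1$ such that $p(s_{J-i})\lesssim c_1^i/(n\sigma_J)$ for $i<J$. Summing (3.2) over the stages gives
$$
P(\rho\le\theta\wedge s_J)\lesssim e^{-c\sqrt{u_0}}+\frac1{n\sigma_J}\sum_{i\ge1}c_1^ie^{-c\sqrt{2^iQ}}\le\frac{\varepsilon_Q}{n\sigma_J}.\tag{3.5}
$$
If $\theta\le s_J$ and $\theta<\rho$, both risk sets are nonempty at $\theta$, and so $N>0$. Hence
$$
P(N=0)\le p(s_J)+\frac{\varepsilon_Q}{n\sigma_J}\lesssim\frac1{n\sigma_J}.\tag{3.6}
$$
Steps 2 and 3 apply equally to $-M$. Since $N^*=0$ means that one of the two orders holds throughout, the upper bound follows.

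*Step 4: a gap at $s_J$.* With probability bounded away from zero, the first death in the pooled sample belongs to the second sample and precedes both $1/n$ and $\rho$. Then $M(\theta)\le-1/m$, so $\mu(s_J)\gtrsim1/n$.

By (3.4), (3.5) and the Cauchy–Schwarz inequality, the event $\{\rho\le\theta\wedge s_J\}$ contributes at most $\varepsilon_Q/n$ to $EM^+(\zeta\wedge s_J)$. The event $\{\zeta>s_J,\ M(s_J)<c_2\sigma_J\}$ contributes $\lesssim c_2/n$. For large $Q$ and small $c_2$, the remaining event therefore contributes $\gtrsim1/n$. A second use of Cauchy–Schwarz gives
$$
P\big(\zeta>s_J,\ M(s_J)\ge c_2\sigma_J\big)\gtrsim\frac1{n\sigma_J}.\tag{3.7}
$$
The same estimate holds for $-M$, with its own stopping time.

*Step 5: the last observations.* Now fix $Q$. It remains to show that, on one of the two events of Step 4, the order persists with conditional probability bounded away from zero. Let $q=v(s_J)/y(s_J)$. On both events $R_T(s_J)\le2ny(s_J)$.

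Suppose that $q\le1/2$. The first sample has no further observed death with conditional probability $(1-q)^{R_T(s_J)}\ge e^{-8Q}$. In that case the order $\hat S_T\ge\hat S_U$ persists, and we use the event for $-M$.

Suppose that $q>1/2$. Then $ny(s_J)\le4Q$, so $R_T(s_J)\le8Q$, and $\sigma_J$ is bounded away from zero by (3.1). On the event in (3.7) we thus have $\hat S_T(s_J)\le(1-\gamma)\hat S_U(s_J)$ for some $\gamma=\gamma(Q)>0$.

By the formula for the death intensity, the expected fraction of its value that $\hat S_U$ loses in an interval is at most the length of the interval. Hence, with conditional probability at least $1/2$, it stays at or above $\hat S_T(s_J)$ until $s_J+\gamma/2$. Independently, the first sample is exhausted by that time with probability at least $(1-e^{-\gamma/2})^{8Q}$. If both events occur, the curves do not cross on $[0,\tau_{n,m}]$. ∎

For balanced designs in which the last steps are small, the constant can be identified.

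**Theorem 3.2.** *Suppose that $n=m$, that $H_C=H_D$ equals one near zero, and that A3 holds. If $v(t)/\{y(t)^2a_T(t)\}\to0$ as $t\uparrow\tau$, then*
$$
P(N^*=0)\sim2P(N=0)\sim\frac2{\sqrt{\pi\,n\,a_T(t_n)}}.
$$

*Proof.* We keep the previous notation. The new condition gives $u_jd_j^2=o(\sigma_j^2)$ as $j\to\infty$. Thus, for fixed $Q$ and $i$, we have $d_{J+i}=o(\sigma_J)$ and $\sigma(t_n)\sim\sigma_J$. Up to $\zeta'=\zeta\wedge s_J$, the jumps of $M$ are $o(\sigma_J)$ and $d\langle M\rangle=2(1+O(\varepsilon_Q))\,d\sigma^2$.

Fix $\eta\in(0,1)$ and let $\Phi$ be the standard normal distribution function. Put $V(t)=(2+\eta)\sigma_J^2-2\sigma^2(t)$ and
$$
F(x,t)=2\Phi\Big(\frac x{\sqrt{V(t)}}\Big)-1,\qquad G(x,t)=\sqrt{\frac{\eta\sigma_J^2}{V(t)}}\,e^{-x^2/(2V(t))}.
$$
Both functions satisfy $\partial_tf+(\sigma^2)'\partial_x^2f=0$. Their second and third derivatives in $x$ are $O_\eta(\sigma_J^{-2})$ and $O_\eta(\sigma_J^{-3})$.

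Let $\mathcal E$ denote any term bounded in absolute value by $c_\eta(\varepsilon_Q+o(1))/(n\sigma_J)$. Apply Itô's formula and expand each jump to second order. The drift that remains is at most $c_\eta(\varepsilon_Q+o(1))\sigma_J^{-2}\,d\langle M\rangle$ in absolute value. By (3.4), for $f\in\{F,G\}$ and $t\le s_J$,
$$
Ef(M(\zeta'),\zeta')=Ef(M(\zeta\wedge t),\zeta\wedge t)+\mathcal E.\tag{3.8}
$$

First take $f=G$, and choose $t$ with $\sigma^2(t)=\sigma_J^2/2$. The two random variables in (3.8) coincide on $\{\zeta\le t\}$, and $G(\cdot,t)\le\sqrt\eta$. Since $G\ge0$, (3.4) gives
$$
E\Big[e^{-M(s_J)^2/(2\eta\sigma_J^2)};\ \zeta>s_J\Big]\le\frac{c\sqrt\eta}{n\sigma_J}+\mathcal E.\tag{3.9}
$$

Next take $f=F$ and $t=0$. Using (3.5), we get
$$
E\big[F(M(s_J),s_J);\ \zeta>s_J\big]=E\big[|F(M(\theta),\theta)|;\ \theta<\rho,\ \theta\le s_J\big]+\mathcal E.
$$
By (3.2) and (3.4), the event $\{\theta\le n^{-1/2},\ \theta<\rho\}$ has probability tending to one. On it there has been no censoring by time $\theta$, so $M(\theta)=-e^{\theta}/n$. Also $V(\theta)\sim(2+\eta)\sigma_J^2$. By (3.3), later values of $\theta$ contribute at most
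$$
\frac{c_\eta}{\sigma_J}\Big\{\frac{p(n^{-1/2})}n+\sum_{1\le j<J}d_j\,p(s_j)\Big\}=\mathcal E.
$$
Therefore
$$
E\big[F(M(s_J),s_J);\ \zeta>s_J\big]=\sqrt{\frac2{\pi(2+\eta)}}\,\frac1{n\sigma_J}+\mathcal E.
$$
For $x\ge0$ we have $0\le1-F(x,s_J)\le G(x,s_J)$. By (3.9), both $p(s_J)$ and $P(\zeta>s_J,\ M(s_J)>\sqrt\eta\,\sigma_J)$ are thus equal to
$$
\frac{\pi^{-1/2}+O(\sqrt\eta)}{n\sigma_J}+\mathcal E.\tag{3.10}
$$

On the latter event, a later crossing requires $\hat S_U$ to lose a fraction at least $\sqrt\eta\,\sigma_J/2$ of its value. For fixed $i$, the expected fraction lost in $(s_J,s_{J+i}]$ is at most
$$
s_{J+i}-s_J\le u_Jd_{J+i}=o(\sigma_J).
$$
The expected number of deaths in the second sample after $s_{J+i}$ is at most $4Q2^{-i}$. Letting $n\to\infty$ and then $i\to\infty$ shows that the conditional probability of a later crossing tends to zero uniformly.

Together with (3.6), this shows that $P(N=0)$ also equals (3.10). Let $n\to\infty$, $Q\to\infty$ and $\eta\to0$, in that order, to obtain $P(N=0)\sim\{\pi na_T(t_n)\}^{-1/2}$.

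The reverse order has the same probability by symmetry. Both orders hold only if no death is observed up to $\tau_{n,m}$, which has exponentially small probability. ∎

## 4. Application to some common designs

**Finite follow-up.** Suppose that $\tau<\infty$, that $S(\tau)>0$, and that the hazard rate $h$ is continuous and positive at $\tau$. Let the common censoring survival function satisfy $H(t)\asymp(\tau-t)^\gamma$ as $t\uparrow\tau$. The value $\gamma=0$ includes censoring at a fixed time.

Then $y\asymp(\tau-t)^\gamma$ and $v\asymp(\tau-t)^{\gamma+1}$. Thus A3 holds and $\tau-t_n\asymp n^{-1/(\gamma+1)}$. Theorem 3.1 gives the following orders.

| Censoring | $a_T(t_n)$ | $P(N^*=0)$ |
|---|---|---|
| $0\le\gamma<1$ | $1$ | $n^{-1/2}$ |
| $\gamma=1$ | $\log n$ | $(n\log n)^{-1/2}$ |
| $\gamma>1$ | $n^{(\gamma-1)/(\gamma+1)}$ | $n^{-\gamma/(\gamma+1)}$ |

**Uniform accrual.** Let $n$ patients per arm enter uniformly over a period of length $A<\tau$, and let the study close at time $\tau$. Then $H(t)=\min\{1,(\tau-t)/A\}$ and $a_T(t_n)\sim Ah(\tau)\log n/\{2S(\tau)\}$. If the treatment has no effect, Theorem 3.2 gives
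$$
P(\text{the curves do not cross})\sim\sqrt{\frac{8S(\tau)}{\pi A\,h(\tau)\,n\log n}}.
$$

**Gamma lifetimes with exponential censoring.** These are the families simulated in [1]. Here $v\asymp y$, so A3 holds and $a_T(t_n)\asymp n$. For equal survival functions and any two censoring rates, the probability of no crossing has order $1/n$, as for complete data.

**Proportional censoring.** Let $S_T=S_U=S$ with $S(t)<1$ for $t>0$, and let $H_C=H_D=S^\beta$ with $\beta>0$. Then $w=1/\{1+(1+\beta)a\}$. By Brownian scaling, $L$ has the law of $L_0/\sqrt{1+\beta}$. For $n=m$, Proposition 2.5 gives
$$
\frac{N^*}{\sqrt{n/2}}\longrightarrow\frac{2L_0}{\sqrt{1+\beta}},\qquad EN^*\sim\sqrt{\pi d},
$$
where $d=n/(1+\beta)$ is the expected number of deaths per arm.

Without censoring, the classical limit of $N^*/\sqrt{n/2}$ is $L_0$ [3]. The limit is therefore discontinuous at $\beta=0$: light censoring nearly doubles the number of strict crossings, because it breaks the ties between the curves. The limit returns to its uncensored value only when 75% of the observations are censored.

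**Delayed effect.** Suppose that $S_T=S_U$ on $[0,t_0]$, where $S_T(t_0)<1$, and that $S_T<S_U$ on $(t_0,\tau)$. If $n=m$ and there is no censoring before $t_0$, Theorem 2.4 gives
$$
EN\sim2\sqrt{n/\pi}\,\arccos\sqrt{S_T(t_0)}.
$$
Dominance holds, yet the plot violates it on a number of intervals of order $\sqrt n$.

## 5. Discussion

The results have three consequences for reading a pair of Kaplan–Meier curves.

1. **Many crossings are compatible with dominance.** Their mean number has order $\sqrt n$ exactly when the set $\mathcal C$ has positive probability under the lifetime distribution.
2. **There is a sharp distribution-free bound.** Under every model, the upper limit of $P\big(N>x\sqrt{nm/(n+m)}\big)$ is at most $e^{-x^2/8}$.
3. **The meaning of an ordered plot depends on the design.** Identical populations produce one with probability of order $n^{-1/2}$ under fixed follow-up, against $n^{-1}$ for complete data. Every intermediate exponent occurs.

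Some limitations remain.

1. The results are asymptotic, and we have not studied their accuracy in small samples. Under uniform accrual the logarithm suggests slow convergence.
2. Outside the setting of Theorem 3.2, we obtain the order of the probability of no crossing but not a constant.
3. When $\mathcal C$ has probability zero, Theorem 2.4 only gives $EN=o(\sqrt n)$. A censored version of the limit laws in [13] would describe that case more precisely.
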